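\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\bR{\mathbb{R}}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{LASSO risk under dependence by a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the LASSO in the linear model $y=X\beta_0+w$, where the $n\times p$ matrix $X$ has independent Gaussian rows with a general covariance and $n/p$ tends to a positive limit. Huang (2021) showed that the estimator behaves asymptotically like a proximal denoiser applied to $\beta_0$ plus correlated Gaussian noise. We give a short proof of this theorem that uses neither approximate message passing nor Gordon's min-max theorem. The main step is a finite-sample inequality between probability measures: the law of the LASSO is at most $4\sqrt n$ times the law of the minimizer of a convex function that involves only two Gaussian vectors. It follows from the change of variables formula and the bound $x^k/k!\le e^x$. Chebyshev's inequality then suffices to locate the second minimizer. The proof covers non-Gaussian noise and the noiseless case, and we also prove that the calibration equations have exactly one solution.
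\end{abstract}

\section{Introduction}

\subsection{LASSO under dependence}

Suppose that a vector $\beta_0\in\bR^p$ is observed through $y=X\beta_0+w\in\bR^n$, where the rows of $X$ are independent $N(0,\Sigma/n)$ vectors. For $\lambda>0$ the LASSO estimator is
\begin{equation}\label{lasso}
\hat\beta(\lambda)=\argmin_{\beta\in\bR^p}\Big\{\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1\Big\}.
\end{equation}
When $n$ and $p$ grow proportionally, its error can be described exactly. One adds noise $N(0,\tau^2\Sigma^{-1})$ to $\beta_0$ and applies an $l_1$ proximal map with threshold $\theta$, where $\tau$ and $\theta$ solve two scalar equations. Regular functions of $\hat\beta(\lambda)$, among them its mean squared error, are then close to their expectations in this denoising problem.

This is Theorem 1 of \citet{huang}, the main result of that paper and the starting point of its analysis of the phase transition. Our purpose is to prove this theorem, in the same generality, by elementary means.

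\subsection{Comparison of densities}

Add a small random linear term to a smooth, strongly convex function. The minimizer then has a density, and its value at a point $h$ depends only on the gradient and the Hessian determinant at $h$. So the minimizers of two random convex functions can be compared one point at a time.

We apply this to $\frac12\|Ah\|^2$ and $\frac12(\|h\|-\langle u,h\rangle)_+^2$, where $A$ is a Gaussian matrix, $u$ is a Gaussian vector, and the same convex penalty is added to both. At a fixed $h$ the two gradients have the same form. They differ only in the law of one scalar, which is a scaled chi variable in the first case and a normal variable in the second. The mean of the first Hessian determinant is at most an explicit multiple of the second, and that multiple turns the chi density into a constant times the normal density. The constant is less than $4\sqrt n$. Hence any event of probability $o(n^{-1/2})$ for the second minimizer is negligible for the first, and a variance bound is enough to finish.

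\subsection{Related work}

\citet{bm} proved the theorem for $\Sigma=I$ using approximate message passing (AMP), and \citet{jm} predicted the general formula by the replica method. The proof of \citet{huang} builds on the state evolution theorem of \citet{bmn}. It also needs convergence of the AMP iterates, a count of nearly active coordinates, and lower bounds on sparse singular values of $X$.

The closest earlier work, and the simplest proof known to us, is that of \citet{cmw}, which extends \citet{mm}. For Gaussian noise of positive variance they obtain non-asymptotic bounds, together with results on sparsity and debiasing that we do not consider. Their proof rests on the inequality of \citet{gordon}, in the convex form due to \citet{stojnic} and \citet{toh}. That inequality compares optimal \emph{values}. To locate a minimizer with it, one passes to a min-max problem on compact sets, obtains the reverse inequality by duality, proves concentration of the auxiliary value, and shows that this value rises when the problem is restricted to the bad set. Theorem \ref{thm2} below compares the \emph{minimizers}, and its proof replaces both Gordon's inequality and these steps. We keep two ideas from this line of work. Our auxiliary function is a variant of Gordon's, and Lemma \ref{lm1} is a version of the local strong convexity argument of \citet{mm} and \citet{cmw}.

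Our density formula is an elementary case of the Kac--Rice formula. \citet{mbb} and \citet{ams} applied Kac--Rice to smooth empirical risks, using random matrix theory to find exponential growth rates. Here no spectral limit or rate function is needed. Adding a random linear term, changing variables, and then removing the smoothing is the technique of objective perturbation in differential privacy \citep{cms,kst}. More recently, \citet{mh} derived the AMP fixed-point equations under the assumption that the original and auxiliary optimizers coincide, and \citet{zltl} treated non-Gaussian designs and losses of bounded slope by a Hamilton--Jacobi argument. We are not aware of an earlier statement of Theorem \ref{thm2}.

\section{LASSO risk}\label{sec2}

Write $\|v\|_\Sigma^2=v^T\Sigma v$, and for $\theta>0$ let
\[
\eta_\theta(v)=\argmin_{\beta\in\bR^p}\Big\{\frac12\|\beta-v\|_\Sigma^2+\theta\|\beta\|_1\Big\}.
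\]
As a proximal map, $\eta_\theta$ is $1$-Lipschitz in the norm $\|\cdot\|_\Sigma$. Given $\tau,\theta>0$ and $z\sim N(0,I_p)$, we abbreviate $\eta=\eta_\theta(\beta_0+\tau\Sigma^{-1/2}z)$. Its optimality condition is
\begin{equation}\label{kkt}
\tau\Sigma^{1/2}z-\Sigma(\eta-\beta_0)=\theta s,\qquad s\in\partial\|\eta\|_1 .
\end{equation}

We work with a sequence of instances $(\beta_0,w,\Sigma,X)$ indexed by $p$, in which $\beta_0,w,\Sigma$ are deterministic and $n/p\to\delta\in(0,\infty)$. We assume the following.
\begin{enumerate}
\item $\|\beta_0\|^2/p$ is bounded, and the empirical law of the coordinates of $\beta_0$ has a weak limit $p_{\beta_0}$.
\item $\sigma_n=\|w\|/\sqrt n$ tends to some $\sigma\in[0,\infty)$.
\item The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$.
\item $X$ has independent $N(0,\Sigma/n)$ rows.
\item The functions
\[
{\cal E}^{(p)}(\tau^2,\theta)=\frac1p\,\bE\min_{\beta}\Big\{\frac12\|\beta-\beta_0-\tau\Sigma^{-1/2}z\|_\Sigma^2+\theta\|\beta\|_1\Big\}
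\]
and their two first partial derivatives converge pointwise on $(0,\infty)^2$.
\end{enumerate}
Each of these follows from the condition with the same number in Huang's definition of a converging sequence. The sixth condition of that definition is not needed. Since $X$ has a density, almost surely the minimizer in (\ref{lasso}) is unique for every $y$ \citep[Lemmas 3 and 4]{tib}.

Put
\[
R_p(\tau,\theta)=\frac1n\bE\|\eta-\beta_0\|_\Sigma^2,\qquad
D_p(\tau,\theta)=\frac1n\bE\,(\dv\eta_\theta)(\beta_0+\tau\Sigma^{-1/2}z),
\]
and let $R$ and $D$ denote their limits. The calibration equations are
\begin{equation}\label{cal}
\tau^2=\sigma^2+R(\tau,\theta),\qquad \lambda=\theta\,\{1-D(\tau,\theta)\}.
\end{equation}

\begin{proposition}\label{prop1}
Under Conditions 1--5 the limits $R$ and $D$ exist. If $p_{\beta_0}(\{0\})<1$ or $\sigma>0$, then for every $\lambda>0$ the system (\ref{cal}) has exactly one solution $(\tau_\star,\theta_\star)\in(0,\infty)^2$.
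\end{proposition}

\citet{huang} sets $\theta=\alpha\tau$, solves the first equation for $\tau$, and then solves the second for $\alpha$. The pair so defined is therefore $(\tau_\star,\theta_\star)$. Proposition \ref{prop1} serves only to define this pair, since our proof of Theorem \ref{thm1} works for any positive solution of (\ref{cal}).

Functions $\varphi_p:\bR^p\times\bR^p\to\bR$ are \emph{uniformly pseudo-Lipschitz} if, for some $C_0$ independent of $p$ and all $x,x'\in\bR^{2p}$,
\[
|\varphi_p(x)-\varphi_p(x')|\le C_0\Big(1+\frac{\|x\|+\|x'\|}{\sqrt p}\Big)\frac{\|x-x'\|}{\sqrt p}.
\]
This is the definition of \citet{bmn}. It is the one used in Huang's proof, although the formula displayed in that paper omits the normalization.

\begin{theorem}[\citealp{huang}]\label{thm1}
Assume Conditions 1--5, let $\lambda>0$, and suppose that $p_{\beta_0}(\{0\})<1$ or $\sigma>0$. Then for all uniformly pseudo-Lipschitz $\varphi_p$,
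\[
\varphi_p\big(\hat\beta(\lambda),\beta_0\big)-\bE\,\varphi_p\big(\eta_{\theta_\star}(\beta_0+\tau_\star\Sigma^{-1/2}z),\beta_0\big)\longrightarrow0
\quad\text{in probability.}
\]
\end{theorem}

The choice $\varphi_p(a,b)=\|a-b\|^2/p$ gives the LASSO risk. Huang's statement can also be read with a random signal, and that version follows as well.

\begin{corollary}\label{cor1}
Let $\beta_0,w,X,z$ be independent, and let $\beta_0$ and $w$ have i.i.d.\ coordinates drawn from fixed laws with finite second moments. Then Proposition \ref{prop1} and Theorem \ref{thm1} hold with all expectations taken over both $z$ and $\beta_0$.
\end{corollary}

\section{Proof of the main result}\label{sec3}

Throughout, $c$ and $C$ are positive constants that do not depend on $p$ and may change from line to line. Substitute $\beta(h)=\beta_0+\sqrt n\,\Sigma^{-1/2}h$ in (\ref{lasso}) and divide by $n$. The objective becomes
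\[
L(h)=\frac12\|w/\sqrt n-Gh\|^2+f(h),
\]
where $G=X\Sigma^{-1/2}$ has i.i.d.\ $N(0,1/n)$ entries and $f(h)=\lambda\|\beta(h)\|_1/n$. Let $u$ and $g$ be independent $N(0,I_p/n)$ vectors, put
\[
U(h)=\|h\|-\langle u,h\rangle,\qquad V(h)=\sigma_n-\langle g,h\rangle,
\]
and define the convex function
\[
\tilde L(h)=\frac12U(h)_+^2+\frac12V(h)^2+f(h).
\]

\begin{theorem}\label{thm2}
Let $n\ge2$, $p\ge1$ and $w\in\bR^n$. Let $f:\bR^p\to\bR$ be any convex Lipschitz function with $f(h)\to\infty$ as $\|h\|\to\infty$. Let $\hat h$ and $\tilde h$ be the minimizers of least norm of $L$ and $\tilde L$. Then for every Borel set $S\subset\bR^p$,
\[
\bP(\hat h\in S)\le4\sqrt n\;\bP(\tilde h\in S).
\]
\end{theorem}

The next lemma is deterministic. It locates $\tilde h$ by checking three scalar relations at a single point.

\begin{lemma}\label{lm1}
Given $\gamma,\zeta,K>0$ and $\sigma\ge0$, there are $C,\eps_0>0$, depending only on these four numbers, with the following property. Let $\|u\|,\|g\|\le K$ and
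\begin{equation}\label{hstar}
h_\star=\argmin_h\Big\{\frac\zeta2\|h-\gamma u-\sigma g\|^2+f(h)\Big\}.
\end{equation}
Suppose that, for some $\eps\le\eps_0$,
\begin{equation}\label{three}
\big|\|h_\star\|-\gamma\big|\le\eps,\qquad|U(h_\star)-\zeta\gamma|\le\eps,\qquad|V(h_\star)-\zeta\sigma|\le\eps .
\end{equation}
Then every minimizer of $\tilde L$ lies within distance $C\eps$ of $h_\star$.
\end{lemma}

These two statements are proved in Sections \ref{a1} and \ref{a2}.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $(\tau,\theta)$ be any positive solution of (\ref{cal}). Put $\gamma=\sqrt R$ and $\zeta=\lambda/\theta=1-D$. Since $\|s\|_\infty\le1$, equation (\ref{kkt}) and Condition 3 give
\[
\bE\|\Sigma(\eta-\beta_0)\|^2\ge\sum_{j=1}^p\bE\big(\tau|(\Sigma^{1/2}z)_j|-\theta\big)_+^2\ge cp,
\]
so $\gamma>0$. Because $\tau^2=\gamma^2+\sigma^2$, we may take $z=\sqrt n(\gamma u+\sigma g)/\tau$. The objective in (\ref{hstar}) is then $\zeta/n$ times the one that defines $\eta$, and so $\beta(h_\star)=\eta$. The Jacobian of $h_\star$ with respect to $\gamma u+\sigma g$ is $\Sigma^{1/2}(\nabla\eta_\theta)\Sigma^{-1/2}$, whose trace is $\dv\eta_\theta$. The definition of $R_p$ and Gaussian integration by parts therefore give
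\begin{equation}\label{means}
\bE\|h_\star\|^2=R_p,\qquad\bE\langle u,h_\star\rangle=\gamma D_p,\qquad\bE\langle g,h_\star\rangle=\sigma D_p .
\end{equation}

Let $\Phi(h)=\varphi_p(\beta(h),\beta_0)$. By Conditions 1 and 3,
\[
|\Phi(h)-\Phi(h')|\le C(1+\|h\|+\|h'\|)\,\|h-h'\|.
\]
Since $h_\star$ is a $\tau$-Lipschitz function of $(u,g)$, each of the six variables
\[
\|u\|^2,\quad\|g\|^2,\quad\|h_\star\|^2,\quad\langle u,h_\star\rangle,\quad\langle g,h_\star\rangle,\quad\Phi(h_\star)
\]
has gradient of norm at most $C(1+\|u\|+\|g\|+\|h_\star\|)$. The Gaussian Poincar\'e inequality states that $\mathrm{Var}\,Y\le n^{-1}\bE\|\nabla Y\|^2$ for a locally Lipschitz function $Y$ of i.i.d.\ $N(0,1/n)$ variables \citep[Theorem 3.20]{blm}. So the six variances are at most $C/n$. By Chebyshev's inequality, outside an event of probability $Cn^{-2/3}$ all six variables are within $n^{-1/6}$ of their means.

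Outside that event $\|u\|$ and $\|g\|$ are bounded. Moreover (\ref{three}) holds with a deterministic $\eps=\eps_n\to0$, by (\ref{means}) and the limits $R_p\to\gamma^2$, $D_p\to1-\zeta$ and $\sigma_n\to\sigma$. For large $p$, Lemma \ref{lm1} gives $\|\tilde h-h_\star\|\le C\eps_n$. Hence, for fixed $t>0$ and large $p$,
\[
\bP\big(|\Phi(\tilde h)-\bE\Phi(h_\star)|>t\big)\le Cn^{-2/3}.
\]
By Theorem \ref{thm2}, the same probability with $\hat h$ in place of $\tilde h$ is at most $4Cn^{-1/6}$. As $\beta(\hat h)=\hat\beta(\lambda)$ and $\beta(h_\star)=\eta$, the theorem follows.
\end{proof}

\section{Discussion}

When $p>n$, the LASSO objective has no curvature along the kernel of $X$. This is why the AMP proof must control active sets and sparse singular values. In the present argument the Hessian of the LASSO enters only through an upper bound on the mean of its determinant, so small eigenvalues do no harm. The noise enters only through its norm, so non-Gaussian noise and $w=0$ need no separate treatment in Section \ref{sec3}.

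Theorem \ref{thm2} and Lemma \ref{lm1} do not use the form of the penalty. The $l_1$ norm was needed only for uniqueness of the estimator, for the bound $\gamma>0$, and for Proposition \ref{prop1}. The squared loss matters more, because we rotate the rows of the design. It would be interesting to find an analogue of Theorem \ref{thm2} for other convex losses.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm2}}\label{a1}

We begin with the determinant bound.

\begin{lemma}\label{lm2}
Let $B\succ0$ and $\Pi\succeq0$ be $p\times p$ matrices, and let $H$ have $m\ge0$ independent $N(0,\Pi/n)$ rows. For every $\rho>0$,
\[
\bE\det(B+H^TH)\le\frac{m!\,e^{n\rho}}{(n\rho)^m}\,\det(B+\rho\Pi).
\]
\end{lemma}

\begin{proof}
After a congruence we may assume $B=I$ and $\Pi=\mathrm{diag}(\mu_1,\dots,\mu_p)$. The columns of $H$ are then independent. By Gram--Schmidt, the Gram determinant of $k\le m$ independent standard normal vectors in $\bR^m$ is a product of independent $\chi^2_m,\dots,\chi^2_{m-k+1}$ variables, so its mean is $m!/(m-k)!$. For $k>m$ it vanishes. Expanding in principal minors,
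\[
\bE\det(I+H^TH)=\sum_{J\subset\{1,\dots,p\},\,|J|\le m}\frac{m!}{(m-|J|)!}\prod_{j\in J}\frac{\mu_j}n .
\]
Now use $1/(m-k)!\le e^{n\rho}(n\rho)^{k-m}$ and $\sum_J\prod_{j\in J}(\rho\mu_j)=\det(I+\rho\Pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By rotation invariance we may assume $w/\sqrt n=\sigma_ne_1$. Take $g^T$ to be the first row of $G$, and let $A$ consist of the other $n-1$ rows. Then $L=Q+\frac12V^2+f$ and $\tilde L=\tilde Q+\frac12V^2+f$, where
\[
Q(h)=\frac12\|Ah\|^2,\qquad\tilde Q(h)=\frac12U(h)_+^2 .
\]
We prove the inequality conditionally on $g$.

\medskip\noindent\emph{Step 1: smoothing.}
For $\eps>0$, mollify $f$ to get a smooth convex $f_\eps$ with $|f_\eps-f|\le\eps^2$. Let $\xi\sim N(0,I_p)$ be independent of everything else. Replace $f(h)$ by $f_\eps(h)+\eps\|h-\eps\xi\|^2$ in $L$ and $\tilde L$, and call the new minimizers $\hat h_\eps$ and $\tilde h_\eps$. By optimality,
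\[
L(\hat h_\eps)+\eps\|\hat h_\eps-\eps\xi\|^2\le L(\hat h)+\eps\|\hat h-\eps\xi\|^2+2\eps^2 .
\]
As $\eps\to0$, this gives $\limsup\|\hat h_\eps\|\le\|\hat h\|$ and $L(\hat h_\eps)\to\min L$, so $\hat h_\eps\to\hat h$. Likewise $\tilde h_\eps\to\tilde h$. An inequality between finite Borel measures can be tested on bounded continuous nonnegative functions, so it passes to weak limits. It is therefore enough to compare $\hat h_\eps$ with $\tilde h_\eps$.

\medskip\noindent\emph{Step 2: change of variables.}
Put $F=\frac12V^2+f_\eps+\eps\|\cdot\|^2$, and let $\nu$ be the density of $2\eps^2\xi$. The two minimizers are characterized by
\[
\nabla(Q+F)(\hat h_\eps)=2\eps^2\xi,\qquad\nabla(\tilde Q+F)(\tilde h_\eps)=2\eps^2\xi .
\]
Both gradient maps are injective, by strong convexity. The first is smooth everywhere, and the second is smooth on the open set $\{U>0\}$. Changing variables for fixed $A$ or $u$, and then averaging, we get
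\begin{align}
\bP(\hat h_\eps\in S)&=\int_S\bE\big[\nu(\nabla Q+\nabla F)\det(\nabla^2Q+\nabla^2F)\big]\,dh,\label{d1}\\
\bP(\tilde h_\eps\in S)&\ge\int_S\bE\big[1_{\{U>0\}}\,\nu(\nabla\tilde Q+\nabla F)\det(\nabla^2\tilde Q+\nabla^2F)\big]\,dh,\label{d2}
\end{align}
where all functions are evaluated at $h$.

\medskip\noindent\emph{Step 3: comparison at one point.}
Fix $h\ne0$, and put $a=h/\|h\|$ and $\Pi=I-aa^T$. The vector $Aa$ is independent of the matrix $A\Pi$. Multiply $A$ on the left by an orthogonal matrix, depending only on $Aa$, that sends $Aa$ to $\rho e_1$ with $\rho=\|Aa\|$. The first row becomes $q^T$ with $q=\rho a+v$, and the other $n-2$ rows form a matrix $H$. Here $\rho$, $v$ and the rows of $H$ are independent, and $v$ and the rows of $H$ have law $N(0,\Pi/n)$. Since $Hh=0$,
\begin{equation}\label{j1}
\nabla Q=\|h\|\rho\,q,\qquad\nabla^2Q=qq^T+H^TH .
\end{equation}
As $n\rho^2\sim\chi^2_{n-1}$, the density of $\rho$ on $(0,\infty)$ is
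\[
\chi(\rho)=\frac{2(n/2)^{(n-1)/2}}{\Gamma((n-1)/2)}\,\rho^{n-2}e^{-n\rho^2/2}.
\]

For $\tilde Q$, put instead $\rho=1-\langle u,a\rangle$ and $v=-\Pi u$, and again $q=\rho a+v=a-u$. Then $U=\|h\|\rho$, $\nabla U=q$ and $\nabla^2U=\Pi/\|h\|$. So for $\rho>0$,
\begin{equation}\label{j2}
\nabla\tilde Q=\|h\|\rho\,q,\qquad\nabla^2\tilde Q=qq^T+\rho\Pi .
\end{equation}
Again $v\sim N(0,\Pi/n)$ is independent of $\rho$, which now has density
\[
\phi(\rho)=\sqrt{n/(2\pi)}\;e^{-n(\rho-1)^2/2}.
\]

Let
\[
W(\rho)=\bE_v\big[\nu(\|h\|\rho q+\nabla F)\det(qq^T+\rho\Pi+\nabla^2F)\big].
\]
By (\ref{j2}), the integrand of (\ref{d2}) equals $\int_0^\infty W(\rho)\phi(\rho)\,d\rho$. By (\ref{j1}) and Lemma \ref{lm2}, applied with $B=qq^T+\nabla^2F$ and $m=n-2$, the integrand of (\ref{d1}) is at most
\[
\int_0^\infty W(\rho)\,\frac{(n-2)!\,e^{n\rho}}{(n\rho)^{n-2}}\,\chi(\rho)\,d\rho=K_n\int_0^\infty W(\rho)\phi(\rho)\,d\rho .
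\]
The equality holds because the powers of $\rho$ cancel and $n\rho-n\rho^2/2=n/2-n(\rho-1)^2/2$. By the duplication formula for $\Gamma$ and Stirling's bound, the constant is
\[
K_n=2\,\Gamma(n/2+1)\,(2e/n)^{n/2}\le2\sqrt{\pi n}\,e^{1/(6n)}\le4\sqrt n .
\]
Integrating over $h\in S$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lm1}}\label{a2}

\begin{proof}
Write $U_\star=U(h_\star)$ and $V_\star=V(h_\star)$. For small $\eps_0$, both $\|h_\star\|$ and $U_\star$ lie between two positive constants. Put $a=h_\star/\|h_\star\|$. For $h\in\bR^p$, put $d=h-h_\star$ and $\Delta=U(h)_+-U_\star$. Since
\[
\Delta\ge U(h)-U_\star=\|h\|-\langle a,h\rangle+\langle a-u,d\rangle
\]
and $\zeta(\gamma u+\sigma g-h_\star)\in\partial f(h_\star)$, we have
\begin{align*}
\tfrac12U(h)_+^2-\tfrac12U_\star^2&\ge\tfrac12\Delta^2+U_\star(\|h\|-\langle a,h\rangle)+U_\star\langle a-u,d\rangle,\\
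\tfrac12V(h)^2-\tfrac12V_\star^2&\ge-V_\star\langle g,d\rangle,\\
f(h)-f(h_\star)&\ge\zeta\langle\gamma u+\sigma g-h_\star,d\rangle .
\end{align*}
In the sum of these inequalities, the vector paired with $d$ is
\[
(U_\star-\zeta\|h_\star\|)\,a+(\zeta\gamma-U_\star)\,u+(\zeta\sigma-V_\star)\,g,
\]
which has norm at most $C\eps$ by (\ref{three}).

Suppose now that $\tilde L(h)\le\tilde L(h_\star)$ and $\|d\|\le1$. The vector $v=h-\|h\|a$ satisfies $\|v\|^2=2\|h\|(\|h\|-\langle a,h\rangle)$, so the sum gives
\[
\Delta^2+\|v\|^2\le C\eps\|d\| .
\]
The function $U_+$ is $(1+K)$-Lipschitz and equals $U_\star\|h\|/\|h_\star\|$ at the point $\|h\|a$. Hence
\[
\frac{U_\star}{\|h_\star\|}\,\big|\|h\|-\|h_\star\|\big|\le|\Delta|+(1+K)\|v\| .
\]
Therefore $\|d\|\le\|v\|+\big|\|h\|-\|h_\star\|\big|\le C\sqrt{\eps\|d\|}$, and so $\|d\|\le C\eps$.

Finally, choose $\eps_0$ so that $C\eps_0<1$. The convex set $\{\tilde L\le\tilde L(h_\star)\}$ contains $h_\star$ and misses the sphere $\|d\|=1$. It thus lies inside that sphere, and the bound holds on all of it.
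\end{proof}

\subsection{Proof of Proposition \ref{prop1}}\label{a3}

\begin{proof}
In this proof the constants do not depend on $\tau$ or $\theta$. Put $x=\Sigma^{1/2}z$ and $T_p=\bE\|\eta\|_1/n$. We use two standard identities \citep[cf.][]{zht}:
\begin{equation}\label{df}
D_p=\frac{\bE\langle x,\eta\rangle}{n\tau}=\frac{\bE\|\eta\|_0}n .
\end{equation}
The first is Gaussian integration by parts. For the second, consider the convex set of $v$ on which $\eta_\theta(v)$ has a given support $J$ and given signs $s_J$. There $\eta_\theta(v)_J=\Sigma_{JJ}^{-1}\{(\Sigma v)_J-\theta s_J\}$, so the divergence is $|J|$ almost everywhere on that set. Also, $\eta_\theta$ is $C$-Lipschitz and fixes $0$, so $\bE\|\eta\|^2/n$ and $R_p$ are at most $C(1+\tau^2)$.

\medskip\noindent\emph{Limits.}
Expanding the square in ${\cal E}^{(p)}$, and differentiating by the envelope theorem, gives
\begin{gather*}
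{\cal E}^{(p)}=\frac{\tau^2}2+\frac np\Big(\frac{R_p}2-\tau^2D_p+\theta T_p\Big),\\
\frac{\partial{\cal E}^{(p)}}{\partial(\tau^2)}=\frac12-\frac n{2p}D_p,\qquad
\frac{\partial{\cal E}^{(p)}}{\partial\theta}=\frac npT_p .
\end{gather*}
By Condition 5, $D_p$, $T_p$ and $R_p$ have limits $D$, $T$ and $R$. Subtract (\ref{kkt}) at two parameter values and pair the result with $\eta-\eta'$. Monotonicity of the subdifferential gives
\[
\|\eta-\eta'\|\le C\big(|\tau-\tau'|\,\|z\|+|\theta-\theta'|\sqrt p\big).
\]
With the first identity in (\ref{df}), this shows that $R$ and $D$ are continuous.

\medskip\noindent\emph{Existence.}
We prove three bounds for $\theta\ge\lambda$.

(a) Since $\|\eta\|_0\le\|s\|^2$, equations (\ref{kkt}) and (\ref{df}) give $\theta^2D\le C(\tau^2+R)\le C(1+\tau^2)$.

(b) \emph{If $\sigma^2+R\le\tau^2$, then $\tau\ge c$.} This is clear when $\sigma>0$. Otherwise there is $b>0$ such that, for large $p$, at least $bn$ coordinates of $\beta_0$ exceed $b$ in absolute value. Each of them lies in the support of $\eta$ or contributes at least $b^2$ to $\|\eta-\beta_0\|^2$. Thus $b\le D+CR\le C\tau^2$, by (a).

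(c) \emph{If $\sigma^2+R\ge\tau^2$ and $\lambda=\theta(1-D)$, then $\tau\le C$.} Pair (\ref{kkt}) with $\eta-\beta_0$ and use $\langle s,\eta-\beta_0\rangle\ge\|\eta\|_1-\|\beta_0\|_1$ to get
\[
\theta(T-C)\le\tau^2D-R\le\sigma^2-\lambda\tau^2/\theta .
\]
Dividing by $\theta$ gives $T+\lambda\tau^2/\theta^2\le C$. So $T\le C$ and $\tau(1-D)=\lambda\tau/\theta\le C$. For any $m>0$ we have $|x_j|\le m+x_j^2/m$. Hence (\ref{df}) and the Cauchy--Schwarz inequality give $\tau D\le mT+C(1+\tau)/m$. Taking $m=\sqrt{1+\tau}$ and adding the two bounds yields $\tau\le C\sqrt{1+\tau}$, which proves (c).

Choose $0<\tau_0<\tau_1$ with $\tau_0$ below the bound in (b) and $\tau_1$ above the bound in (c). By (a) there is $\theta_1$ such that $\lambda\le\lambda+\theta D\le\theta_1$ whenever $\tau\le\tau_1$ and $\theta\ge\lambda$. The continuous map
\[
(\tau,\theta)\mapsto\Big(\min\big\{\tau_1,\max\{\tau_0,\sqrt{\sigma^2+R}\}\big\},\ \lambda+\theta D\Big)
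\]
sends $[\tau_0,\tau_1]\times[\lambda,\theta_1]$ into itself, so it has a fixed point by Brouwer's theorem. At that point $\lambda=\theta(1-D)$. Bound (b) excludes $\tau=\tau_0$, and bound (c) excludes $\tau=\tau_1$. Hence the fixed point solves (\ref{cal}).

\medskip\noindent\emph{Uniqueness.}
For any positive solution, the argument of Section \ref{sec3} shows that $\|\tilde h\|\to\gamma>0$ and $U(\tilde h)\to\zeta\gamma$ in probability. Neither $\tilde h$ nor $U$ depends on the solution. So $\gamma$ and $\zeta$ are determined, and with them $\tau=\sqrt{\gamma^2+\sigma^2}$ and $\theta=\lambda/\zeta$.
\end{proof}

\subsection{Proof of Corollary \ref{cor1}}

\begin{proof}
The proofs of the limits and of existence in Section \ref{a3} are unchanged, once the norms of $\beta_0$ and the count in (b) are replaced by their expectations. Fix a positive solution of (\ref{cal}), and let $\Psi(\beta_0)$ be any of
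\[
\frac1n\bE_z\|\eta-\beta_0\|_\Sigma^2,\qquad\frac1{n\tau}\bE_z\langle\Sigma^{1/2}z,\eta\rangle,\qquad\bE_z\,\varphi_p(\eta,\beta_0).
\]
These functions of $\beta_0$ are uniformly pseudo-Lipschitz, because $\eta_\theta$ is $C$-Lipschitz and fixes $0$.

We claim that $\Psi-\bE\Psi\to0$ in $L^1$. Given $\eps\in(0,1)$, round each coordinate of $\beta_0$ to a fixed finite set, with mean squared error at most $\eps^2$. By Cauchy--Schwarz this changes $\Psi$ by at most $C\eps$ in $L^1$. For rounded vectors $b,b'$ at Hamming distance $d(b,b')$,
\[
|\Psi(b)-\Psi(b')|\le C_\eps\sqrt{d(b,b')/p}\le\eps+C_\eps'\,d(b,b')/p .
\]
So $\Psi(b)$ is within $\eps$ of $\min_{b'}\{\Psi(b')+C_\eps'd(b,b')/p\}$. This minimum moves by at most $C_\eps'/p$ when one coordinate of $b$ changes. Its variance is therefore at most $(C_\eps')^2/p$, by the Efron--Stein inequality \citep[Corollary 3.2]{blm}. Letting $p\to\infty$ and then $\eps\to0$ proves the claim.

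By the claim and the law of large numbers, every subsequence has a further subsequence along which, almost surely, the three differences $\Psi-\bE\Psi$ tend to zero and $\|\beta_0\|^2/p$ and $\sigma_n^2$ tend to their means. Section \ref{sec3} uses only Conditions 2--4, boundedness of $\|\beta_0\|^2/p$, and convergence of $R_p$ and $D_p$ at the chosen solution. It therefore applies conditionally on $(\beta_0,w)$ along the further subsequence. This gives Theorem \ref{thm1}, and uniqueness follows as in Section \ref{a3}.
\end{proof}

\end{document}
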